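\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}
}
\numberwithin{equation}{section}
\DeclareMathOperator{\lex}{lex}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newenvironment{pf}{\noindent\textbf{Proof. }}{\hfill$\square$\par\bigskip}

\begin{document}

\begin{center}
\textbf{THE OPTIMAL CONIC CANCELLATION LAW AND SOME CONSEQUENCES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small \textbf{Abstract:} Let $K$ be an ordering cone in a normed
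space and let $C$ be a weakly $K$-compact set. We prove, with no assumption on
$B$ or on the dimension, that $A+C\subset C+B+K$ forces $A$ to lie in a
lexicographic hull of $B$, defined by well-ordered families of positive
continuous functionals. For no convex $B$ can this hull be replaced by a
smaller set. We also determine all the sets $C$ for which the law holds. The
conclusion $A\subset\conv B+K$ turns out to be valid for all $B$ and all such
cone-compact $C$ exactly when the space is finite dimensional and $K$ is
polyhedral. These results extend the infinite dimensional laws of Durea and
Florea for open sets and correct their finite dimensional law. Applications to
R\aa dstr\"{o}m embeddings and to efficient points are given.}

\bigskip

\noindent{\small \textbf{Keywords:} cancellation law $\cdot$ cone-compactness
$\cdot$ lexicographic separation $\cdot$ polyhedral cone}

\smallskip

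\noindent{\small \textbf{Mathematics Subject Classification (2020):} 52A05
$\cdot$ 46A55 $\cdot$ 90C29}

\section{Introduction and notation}

R\aa dstr\"{o}m's lemma \cite{Rad} allows one to pass from $A+C\subset C+B$ to
$A\subset B$ when $C$ is bounded and $B$ is closed and convex. Motivated by
set optimization, Durea and Florea \cite{DF} studied the inclusion
\begin{equation}
A+C\subset C+B+K, \label{incl}
\end{equation}
where $K$ is an ordering cone and $C$ is bounded or compact only with respect
to $K$. Two kinds of conclusions are sought. The first one,
$A\subset\cl(\conv B+K)$, is well understood: Durea and Stamate
\cite[Proposition 3.1]{DS} obtain it as soon as every positive continuous
functional is bounded from below on $C$ (see \cite{GP} for other laws with
closed and unbounded sets). The second one, $A\subset\conv B+K$, involves no
closure and is more delicate. In \cite{DF} it is proved for open $B$, and it
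is stated for arbitrary $B$ in finite dimensions, as a conic form of
\cite[Proposition 5.2]{GKKU} (see also \cite{GU} for cancellation among
bounded convex sets). In this paper we drop both the openness and the
restriction on the dimension, and we find the best conclusion that can be
drawn from (\ref{incl}).

Section 2 contains the main result, Theorem \ref{thm_main}. Its conclusion is
expressed by a hull lying between $\conv B+K$ and its closure, and it is
optimal with respect to both $B$ and $C$. We then describe the cones for which
this hull reduces to $\conv B+K$ (Theorems \ref{thm_dim} and \ref{thm_cones}).
In particular, the finite dimensional law \cite[Proposition 2.16]{DF} is true
for polyhedral cones and false for every other cone. Our tools have several
sources. Lexicographic separation is classical in finite dimensions and, with
no continuity requirement, in general vector spaces (see \cite{Kle56},
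\cite{ML}, \cite{Gor}). Its use for cancellation comes from \cite{GKKU}, and
the minimization of a positive functional on a weakly $K$-compact set comes
from \cite{DF}. The closest infinite dimensional result we know is the theorem
of Sterna-Karwat \cite{SK} on efficient points of compact sets. It corresponds
to parts (i) and (ii) of Theorem \ref{thm_main} in the case where $K=\{0\}$,
$A=\{0\}$ and $B$ is a pointed convex cone without its vertex. We also use a
characterization of polyhedral cones going back to Mirkil \cite{Mir} and Klee
\cite{Kle59}.

In Section 3 we characterize the invariance of the lower set order under the
addition of cone-compact sets, we obtain an embedding theorem for a maximal
semigroup of convex sets that may be neither closed nor bounded, and we extend
Sterna-Karwat's criterion to cone-compact sets and convex domination sets.

\bigskip

Throughout, $X$ is a real normed space with dual $X^{\ast}$, open unit ball
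$B_{X}$ and unit sphere $S_{X}$. The cone $K\subset X$ is closed, convex and
pointed, the case $K=\{0\}$ being allowed, and
\[
K^{+}=\{f\in X^{\ast}\mid f(k)\geq0,\ \forall k\in K\}.
\]
We write $\cl$, $\conv$, $\spn$ for the closure, the convex hull and the
linear hull, and $d(x,A)$ for the distance from $x$ to $A$. The dimension of a
set is that of its affine hull. A cone in a finite dimensional space is
polyhedral if it is finitely generated or, equivalently, if it is defined by
finitely many linear inequalities. The sets denoted by $A,B,C$ are always
nonempty subsets of $X$. References to \cite{DF} and \cite{DS} concern their
arXiv versions.

\section{Optimal conic cancellation laws}

We begin with the compactness notions involved. A set $C$ is $K$-compact (see
\cite{Luc}) if every cover of $C$ by sets $U+K$, with $U$ open, has a finite
subcover. It is weakly $K$-compact (see \cite{DF}) if this is required only
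for weakly open $U$. It is $K$-sequentially compact if for each sequence
$(c_{n})\subset C$ one can find $(k_{n})\subset K$ such that a subsequence of
$(c_{n}-k_{n})$ converges to a point of $C$. A $K$-compact set is weakly
$K$-compact, and it is $K$-sequentially compact by \cite[Theorem 2.7]{DF24}. A
set $B$ is $K$-convex if $B+K$ is convex, that is, if $B+K=\conv B+K$. The law
we extend is \cite[Proposition 2.8]{DF}.

\begin{pr}
\label{pr_DF}If $C$ is weakly $K$-compact and $B$ is open, then (\ref{incl})
implies $A\subset\conv B+K$.
\end{pr}

According to \cite[Proposition 2.16]{DF}, the same conclusion should hold for
arbitrary $B$ when $X$ is finite dimensional and $C$ is $K$-sequentially
compact. We first show that a different conclusion is needed even in $\R^{3}$.
The following observation will be used several times.

\begin{rmk}
\label{rmk_comp}If $0\in C$ and $C\setminus(\varepsilon B_{X}+K)$ is compact
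for every $\varepsilon>0$, then $C$ is $K$-compact. Indeed, the members $U+K$
of a cover of $C$ are open, and one that contains $0$ contains
$\varepsilon B_{X}+K$ for some $\varepsilon>0$. The rest of $C$ is covered by
finitely many members.
\end{rmk}

\begin{examp}
\label{ex_lor}In $X=\R^{3}$ take the Lorentz cone
$K=\{(r,s,t)\mid r\geq0,\ t\geq0,\ s^{2}\leq rt\}$ and
\[
A=\{0\},\qquad B=\{(0,1,t)\mid t\in\R\},\qquad C=\{(0,s,t)\mid t\geq s^{4}\}.
\]
If $c=(0,s,t)\in C$ and $t>0$, then $(s^{2}/t,s,t)\in K$, so
$d(c,K)\leq s^{2}/t\leq t^{-1/2}$. By Remark \ref{rmk_comp}, $C$ is
$K$-compact, hence $K$-sequentially compact. Since
$C+B=\{0\}\times\R^{2}\supset C$, relation (\ref{incl}) holds. However,
$0\notin B+K$, because $K$ contains no point of the form $(0,-1,t)$.

The proof in \cite{DF} infers $d(k_{n},K\cap Z)\rightarrow0$ from
$d(k_{n},Z)\rightarrow0$, for a hyperplane $Z$ and a sequence
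$(k_{n})\subset K$. This is correct for bounded sequences, but it fails here
for $Z=\{0\}\times\R^{2}$ and $k_{n}=(n^{-2},n,n^{4})$.
\end{examp}

To formulate the right conclusion, we call $K$\emph{-chain} a family
$F=(f_{\alpha})_{\alpha<\lambda}$ of elements of $K^{+}$, where $\lambda$ is
an ordinal, the length of $F$. Let $P_{F}$ be the set of those $x\in X$ for
which the family $(f_{\alpha}(x))_{\alpha<\lambda}$ has a nonzero term and the
first such term is positive. Put
\[
Q_{F}=X\setminus(-P_{F})=P_{F}\cup\bigcap_{\alpha<\lambda}\ker f_{\alpha}.
\]
Both sets are stable under addition and under multiplication by positive
scalars, and
\begin{equation}
0\notin P_{F},\qquad K\subset Q_{F},\qquad P_{F}+Q_{F}\subset P_{F}.
\label{PQ}
\end{equation}
A point $\overline{c}\in C$ is an $F$\emph{-least} element of $C$ if
$C\subset\overline{c}+Q_{F}$.

\begin{df}
The lexicographic $K$-hull of $B$ is
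\[
\lex_{K}B=\{a\in X\mid\text{there is no }K\text{-chain }F\text{ such that }
B\subset a+P_{F}\}.
\]
A set $C$ is lexicographically $K$-compact if it has an $F$-least element for
every $K$-chain $F$.
\end{df}

Recall that a set is evenly convex if it is an intersection of open
half-spaces. Open convex sets and closed convex sets have this property.

\begin{lm}
\label{lm_hull}(i) If a translate of $P_{F}$ or of $Q_{F}$ contains $B$, then
it contains $\lex_{K}B$.

(ii) The operator $\lex_{K}$ is monotone and idempotent, it commutes with
translations and with multiplication by positive scalars, and
\begin{equation}
\conv B+K\subset\lex_{K}B\subset\cl(\conv B+K). \label{between}
\end{equation}

(iii) If $\conv B+K$ is evenly convex, then $\lex_{K}B=\conv B+K$.
\end{lm}

\begin{pf}
(i) If $B\subset x+P_{F}$ and $y\notin x+P_{F}$, then $x-y\in Q_{F}$. If
$B\subset x+Q_{F}$ and $y\notin x+Q_{F}$, then $x-y\in P_{F}$. In both cases
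(\ref{PQ}) gives $B\subset y+P_{F}$, so $y\notin\lex_{K}B$.

(ii), (iii) Since $a\notin a+P_{F}$, item (i) shows that $\lex_{K}B$ is the
intersection of all the sets $x+P_{F}$ containing $B$ (it is $X$ if there are
none). These sets are convex and stable under the addition of $K$. This yields
the properties of the operator and the first inclusion in (\ref{between}).

Let now $E$ be an evenly convex set containing $\conv B+K$, and let
$a\notin E$. There is $f\in X^{\ast}$ with $f(a)<f(b+k)$ for all $b\in B$ and
$k\in K$. Then $f\in K^{+}$, and the chain consisting of $f$ alone shows that
$a\notin\lex_{K}B$. Thus $\lex_{K}B\subset E$, which gives the second
inclusion in (\ref{between}) and item (iii).
\end{pf}

The hull can also be described without ordinals. We say that a nonempty set
$S\subset X$ is $K$\emph{-neutral} if every $f\in K^{+}$ which is nonnegative
on $S$ vanishes on $S$.

\begin{lm}
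\label{lm_alt}One has $a\in\lex_{K}B$ if and only if $B-a$ contains a
$K$-neutral set. Moreover, if $B$ is separable and $a\notin\lex_{K}B$, then
$B\subset a+P_{F}$ for some $K$-chain $F$ of countable length.
\end{lm}

\begin{pf}
We may take $a=0$. Suppose that $B\subset P_{F}$ and let $S\subset B$ be
nonempty. If $\alpha$ is the first index for which $f_{\alpha}$ does not
vanish identically on $S$, then $f_{\alpha}\geq0$ on $S$. So $S$ is not
$K$-neutral.

Conversely, suppose that $B$ has no $K$-neutral subset. We argue by
transfinite recursion. Once $f_{\beta}$ has been chosen for all
$\beta<\alpha$, put
\[
B_{\alpha}=\{b\in B\mid f_{\beta}(b)=0,\ \forall\beta<\alpha\}.
\]
If $B_{\alpha}\neq\emptyset$, choose $f_{\alpha}\in K^{+}$ and
$b_{\alpha}\in B_{\alpha}$ such that $f_{\alpha}\geq0$ on $B_{\alpha}$ and
$f_{\alpha}(b_{\alpha})>0$. Since $f_{\alpha}(b_{\gamma})=0$ for
$\gamma>\alpha$, the points $b_{\alpha}$ are distinct, so
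$B_{\lambda}=\emptyset$ for some $\lambda$. For $b\in B$ there is then a first
$\alpha<\lambda$ with $f_{\alpha}(b)\neq0$. As $b\in B_{\alpha}$, we have
$f_{\alpha}(b)>0$. Hence $B\subset P_{F}$ for
$F=(f_{\alpha})_{\alpha<\lambda}$.

If $B$ is separable, choose from a countable base of its topology a
neighborhood $V_{\alpha}$ of $b_{\alpha}$ on which $f_{\alpha}>0$. Then
$b_{\gamma}\notin V_{\alpha}$ for $\gamma>\alpha$. So the sets $V_{\alpha}$
are distinct and $\lambda$ is countable.
\end{pf}

\begin{examp}
Both inclusions in (\ref{between}) can be strict. Take $K$ as in Example
\ref{ex_lor} and $B=\{(0,s,t)\mid s>0,\ t>0\}$. The origin belongs to $\cl B$,
but not to $\lex_{K}B$, since the third coordinate is positive on $B$. Next,
$a=(0,0,1)\notin B+K$. If $f=(p_{1},p_{2},p_{3})\in K^{+}$ is nonnegative on
$B-a$, then letting $s\rightarrow0$ gives $p_{3}=0$. Hence
$p_{1}r+p_{2}s\geq0$ for all $r>0$ and $s\in\R$, so $p_{2}=0$. Thus $B-a$ is
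$K$-neutral and $a\in\lex_{K}B$.
\end{examp}

Two more tools are needed. The first one extends \cite[Lemma 2.5]{DF} from one
functional to a chain. We avoid passing to a subspace and to the induced cone,
since Example \ref{ex_lor} shows that cone-compactness can be lost in this way.

\begin{lm}
\label{lm_min}Every weakly $K$-compact set is lexicographically $K$-compact.
Every $K$-sequentially compact set has an $F$-least element for each $K$-chain
$F$ of countable length.
\end{lm}

\begin{pf}
Call $H\subset X$ a lower set if it is weakly closed and $H-K\subset H$. We
claim that a weakly $K$-compact set $C$ has the following property:

\medskip

$(\ast)$ if a family of lower sets is totally ordered by inclusion and each
member meets $C$, then the intersection of the family meets $C$.

\medskip

\noindent Indeed, the complement $U$ of a lower set is weakly open and
$U+K=U$. If the complements covered $C$, then finitely many of them, and hence
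one of them, would cover $C$.

A $K$-sequentially compact set $C$ satisfies $(\ast)$ for countable families
$(H_{n})$. To see this, take $c_{n}\in C\cap H_{1}\cap\dots\cap H_{n}$ and
$k_{n}\in K$ such that a subsequence of $(c_{n}-k_{n})$ converges to $c\in C$.
Since $c_{n}-k_{n}\in H_{j}$ for $n\geq j$, we get $c\in H_{j}$ for all $j$.

Let $F=(f_{\alpha})_{\alpha<\lambda}$ be a $K$-chain, with $\lambda$ countable
in the sequential case. We define real numbers $m_{\alpha}$ recursively, in
such a way that all the lower sets
\[
H_{\alpha}=\{x\in X\mid f_{\beta}(x)\leq m_{\beta},\ \forall\beta<\alpha\},
\qquad\alpha\leq\lambda,
\]
meet $C$. We have $H_{0}=X$. If $H_{\alpha}$ meets $C$ and $\alpha<\lambda$,
put $m_{\alpha}=\inf f_{\alpha}(C\cap H_{\alpha})$ and apply $(\ast)$ to the
sets $\{x\in H_{\alpha}\mid f_{\alpha}(x)\leq t_{n}\}$, where the real
sequence $(t_{n})$ decreases strictly to $m_{\alpha}$. This shows that
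$m_{\alpha}$ is finite and that $H_{\alpha+1}$ meets $C$. At a limit ordinal
$\alpha$, apply $(\ast)$ to $(H_{\beta})_{\beta<\alpha}$.

Take $\overline{c}\in C\cap H_{\lambda}$. Then
$f_{\alpha}(\overline{c})=m_{\alpha}$ for all $\alpha<\lambda$. If $c\in C$
and $\alpha$ is the first index with $f_{\alpha}(c)\neq m_{\alpha}$, then
$c\in H_{\alpha}$, so $f_{\alpha}(c)>m_{\alpha}$. Therefore
$C\subset\overline{c}+Q_{F}$.
\end{pf}

The second tool constructs a cone-compact set out of a neutral set.

\begin{lm}
\label{lm_series}If $S$ is $K$-neutral, then there is a sequence
$(s_{n})_{n\geq1}\subset\conv S$ such that the points $c_{0}=0$ and
$c_{n}=-(s_{1}+\dots+s_{n})$ satisfy $d(c_{n},K)\rightarrow0$. The set
$C=\{c_{n}\mid n\geq0\}$ is $K$-compact and $C\subset C+\conv S$.
\end{lm}

\begin{pf}
Put $D=\conv S$ and $\rho(x)=d(-x,K)=\inf_{k\in K}\Vert x+k\Vert$. The
function $\rho$ is sublinear. We claim that
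\begin{equation}
\inf_{u\in D}\rho(u)=0\qquad\text{and}\qquad
\inf_{t\geq0,\ w\in D}\rho(x+tw)=0,\quad\forall x\in\spn S. \label{two}
\end{equation}
If the first relation failed, strict separation of $0$ from $\cl(D+K)$ would
give $f\in K^{+}$ positive on $S$, which is impossible. If the second one
failed, $-x$ would lie outside the closed convex cone $\cl([0,\infty)D+K)$.
There would then be $f\in K^{+}$, nonnegative on $S$, with $f(x)>0$. But such
an $f$ vanishes on $\spn S$. So (\ref{two}) holds.

Fix $x\in\spn S$ and $\varepsilon>0$. Choose first $t\geq0$ and $w\in D$ with
$\rho(x+tw)<\varepsilon/2$, then an integer $N\geq\max\{t,1\}$, and finally
$u\in D$ with $\rho(u)<\varepsilon/(2N)$. The point
\[
z=\frac{t}{N}\,w+\Bigl(1-\frac{t}{N}\Bigr)u
\]
belongs to $D$, and $\rho(x+Nz)\leq\rho(x+tw)+(N-t)\rho(u)<\varepsilon$.

Starting from $x_{0}=0$, we obtain in this way points $z_{i}\in D$ and
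integers $N_{i}\geq1$ such that $x_{i}=x_{i-1}+N_{i}z_{i}$ satisfies
$\rho(x_{i})<2^{-i}$ for all $i\geq1$. Let $(s_{n})$ consist of $z_{1}$
repeated $N_{1}$ times, then $z_{2}$ repeated $N_{2}$ times, and so on. A
partial sum ending in the $i$-th block lies on the segment $[x_{i-1},x_{i}]$,
on which $\rho\leq2^{1-i}$ by convexity. Hence
$d(c_{n},K)=\rho(s_{1}+\dots+s_{n})\rightarrow0$.

The sets $C\setminus(\varepsilon B_{X}+K)$ are therefore finite, so $C$ is
$K$-compact by Remark \ref{rmk_comp}. Finally, $c_{n}=c_{n+1}+s_{n+1}\in C+D$
for all $n\geq0$.
\end{pf}

We come to the main result. Part (i) is the cancellation law, while parts (ii)
and (iii) show that neither its conclusion nor its hypothesis can be improved.

\begin{thm}
\label{thm_main}(i) Suppose that $C$ is weakly $K$-compact or, more generally,
lexicographically $K$-compact. Then, for all $A$ and $B$,
\[
A+C\subset\lex_{K}(B+C)\iff A\subset\lex_{K}B.
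\]
In particular,
\[
A+C\subset C+B+K\implies A\subset\lex_{K}B.
\]
The same holds if $C$ is $K$-sequentially compact and $B$ is separable.

(ii) For every $B$ and every $a\in\lex_{K}B$ there is a countable $K$-compact
set $C$ such that $a+C\subset C+\conv B$. Consequently, if $B$ is $K$-convex,
then
\[
\lex_{K}B=\{a\in X\mid a+C\subset C+B+K\text{ for some weakly }
K\text{-compact set }C\}.
\]

(iii) If $C$ is not lexicographically $K$-compact, then there is a set $B$
such that $C\subset C+B$ and $0\notin B=\lex_{K}B$.
\end{thm}

\begin{pf}
(i) If $A\subset\lex_{K}B$, then
$A+c\subset\lex_{K}(B+c)\subset\lex_{K}(B+C)$ for every $c\in C$. Conversely,
let $a\in A\setminus\lex_{K}B$ and take a $K$-chain $F$ with
$B\subset a+P_{F}$. If $B$ is separable, we take $F$ of countable length, by
Lemma \ref{lm_alt}. Under each of the hypotheses, $C$ has an $F$-least element
$\overline{c}$, by definition or by Lemma \ref{lm_min}. Then
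\[
B+C\subset a+\overline{c}+P_{F}+Q_{F}\subset a+\overline{c}+P_{F}.
\]
So the point $a+\overline{c}$ of $A+C$ does not belong to $\lex_{K}(B+C)$. The
particular case follows from $C+B+K\subset\lex_{K}(B+C)$.

(ii) By Lemma \ref{lm_alt}, $B-a$ contains a $K$-neutral set $S$. Lemma
\ref{lm_series} gives a countable $K$-compact set $C$ with
$C\subset C+\conv S\subset C+\conv B-a$. If $B$ is $K$-convex, then
$\conv B\subset B+K$, and the formula follows from this and (i).

(iii) Let $F$ be a $K$-chain for which $C$ has no least element. For every
$c\in C$ there is $c^{\prime}\in C$ with $c^{\prime}-c\notin Q_{F}$, that is,
$c\in c^{\prime}+P_{F}$. By Lemma \ref{lm_hull} (i), the set $B=P_{F}$ has the
required properties.
\end{pf}

In view of Lemma \ref{lm_hull} (iii), the theorem contains Proposition
\ref{pr_DF}, as well as \cite[Propositions 2.3 and 2.6]{DF}, with openness
relaxed to the even convexity of $\conv B+K$. These cases use only chains of
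length one. The next example gives cancellation without closure for sets that
require chains of any prescribed length.

\begin{examp}
Let $\lambda\geq1$ be an ordinal, let $X=\ell^{2}(\lambda)$ have the unit
vectors $(e_{\alpha})_{\alpha<\lambda}$, and let $K$ be its positive cone.
Take $B=P_{F}$, where $F$ is the chain of coordinate functionals. Then
$B=B+K=\lex_{K}B$, so $A+C\subset C+B$ implies $A\subset B$ for every weakly
$K$-compact $C$.

We show that $B\subset P_{G}$ is impossible for a chain
$G=(g_{\alpha})_{\alpha<\mu}$ with $\mu<\lambda$. Assume the contrary and put
$X_{\alpha}=\{x\in X\mid x_{\beta}=0,\ \forall\beta<\alpha\}$. Then each
$g_{\alpha}$ vanishes on $X_{\alpha+1}$. Indeed, if this is known for all
$\beta<\alpha$, then all these $g_{\beta}$ vanish on $X_{\alpha}$. So
$g_{\alpha}\geq0$ on the affine subspace
$e_{\alpha}+X_{\alpha+1}\subset B\cap X_{\alpha}$, which forces
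$g_{\alpha}=0$ on $X_{\alpha+1}$. Consequently, every $g_{\alpha}$ vanishes at
$e_{\mu}\in B$, a contradiction. In particular, all countable lengths are
needed in separable Hilbert spaces.
\end{examp}

\begin{rmk}
Some attainment property of $C$ is necessary even for open sets. In
\cite[Proposition 3.2]{DS} it is stated that
$A+C\subset C+B+\operatorname{int}K$ implies
$A\subset\conv B+\operatorname{int}K$ whenever
$\operatorname{int}K\neq\emptyset$ and every $f\in K^{+}$ is bounded from
below on $A$ and on $C$. This fails for $X=\R$, $K=[0,\infty)$, $A=B=\{0\}$
and $C=(0,1)$.
\end{rmk}

\begin{rmk}
Separability cannot be omitted from the sequential case of Theorem
\ref{thm_main} (i). In $\ell^{\infty}(\omega_{1})$ with its positive cone, let
$C=\{-\chi_{[0,\alpha]}\mid\alpha<\omega_{1}\}$, where $\chi$ denotes the
characteristic function. Every sequence in $C$ has a lower bound in $C$, so
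$C$ is $K$-sequentially compact. But $C$ has no least element for the chain of
coordinate functionals, so part (iii) applies.
\end{rmk}

In two important situations part (ii) can be sharpened.

\begin{pr}
Let $a\in\lex_{K}B$.

(i) If $X$ is a Banach space, $K=\{0\}$ and $B$ is convex, then
$a+C\subset C+B$ for some compact convex set $C$.

(ii) If $X$ is finite dimensional and $B$ is bounded, not necessarily convex,
then $a+C\subset C+B$ for some $K$-sequentially compact set $C$.
\end{pr}

\begin{pf}
We may take $a=0$. Let $S\subset B$ be $K$-neutral.

(i) The sequence $(c_{n})$ of Lemma \ref{lm_series} converges to $c_{0}=0$.
The convex set
\[
C=\Bigl\{\sum_{n\geq0}t_{n}c_{n}\Bigm|t_{n}\geq0,\ \sum_{n\geq0}t_{n}=1\Bigr\}
\]
is compact, being a continuous image of
$\{(t_{n})_{n\geq1}\mid t_{n}\geq0,\ \sum_{n\geq1}t_{n}\leq1\}$ with the
product topology. Given $c=\sum_{n\geq0}t_{n}c_{n}\in C$, choose $m$ with
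$t_{m}>0$ and an integer $N\geq1/t_{m}$. Then
$c^{\prime}=c+(c_{m+N}-c_{m})/N$ belongs to $C$, and
$c-c^{\prime}=(s_{m+1}+\dots+s_{m+N})/N\in B$.

(ii) Let $n=\dim X$, let $R$ be the relative interior of $\conv S$, and put
$M=n\cl\conv S$. As $R$ is dense in $\conv S$, it is $K$-neutral. So
$C_{0}\subset C_{0}+R$ for some $K$-compact set $C_{0}$. By Carath\'{e}odory's
theorem, every point of $\conv S$ is a convex combination of points of $S$ in
which some coefficient is at least $1/(n+1)$. Hence
\[
R+M\subset(n+1)R\subset(n+1)\conv S\subset S+M.
\]
Since $M$ is compact, $C=C_{0}+M$ is $K$-sequentially compact, and
$C\subset C_{0}+R+M\subset C+B$.
\end{pf}

We now determine when the conclusion of Theorem \ref{thm_main} reduces to
$A\subset\conv B+K$ for all sets $B$ of a given dimension. Note first that
\begin{equation}
\lex_{K}L=\cl(K+L)\quad\text{for every linear subspace }L\subset X.
\label{subspace}
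\end{equation}
Indeed, let $a\in\cl(K+L)$ and let $f\in K^{+}$ be nonnegative on $L-a$. Then
$f=0$ on $L$ and $f(a)\leq0$. Also $f(a)\geq0$, because $f\geq0$ on $K+L$. So
$L-a$ is $K$-neutral, and (\ref{subspace}) follows from Lemma \ref{lm_alt} and
(\ref{between}).

\begin{thm}
\label{thm_dim}For an integer $m\geq0$, the following assertions are
equivalent:

(i) $K+L$ is closed for every linear subspace $L$ of dimension at most $m$;

(ii) $\lex_{K}B=\conv B+K$ for every $B$ of dimension at most $m$;

(iii) relation (\ref{incl}) implies $A\subset\conv B+K$ whenever $B$ has
dimension at most $m$ and $C$ is $K$-compact.

\noindent In (iii), $K$-compactness can be replaced by weak, sequential or
lexicographic $K$-compactness.
\end{thm}

\begin{pf}
(i)$\Rightarrow$(ii) Otherwise, after a translation, we have
$0\in\lex_{K}B$ and $0\notin\conv B+K$. Take a $K$-neutral set $S\subset B$
and put $Y=\spn S$, so that $1\leq\dim Y\leq m+1$. Separating $0$ from the
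convex set $\conv S+(K\cap Y)$ in $Y$, we get a nonzero linear functional $g$
on $Y$ which is nonnegative on $S$ and on $K\cap Y$.

Let $L=\ker g$, which has dimension at most $m$, and take $y\in Y$ with
$g(y)=-1$. Then $y\notin K+L$, since $y=k+l$ would give $k\in K\cap Y$ and
$g(k)=-1$. The cone $K+L$ being closed, there is $f\in X^{\ast}$, nonnegative
on it, with $f(y)=-1$. Thus $f\in K^{+}$ and $f=0$ on $L$, so $f$ extends $g$.
As $S$ is $K$-neutral, $g$ vanishes on $S$, hence on $Y$. This is a
contradiction.

(ii)$\Rightarrow$(iii) This follows from Theorem \ref{thm_main} (i), for each
of the four compactness notions.

(iii)$\Rightarrow$(i) Let $a\in\cl(K+L)$. By (\ref{subspace}) and Theorem
\ref{thm_main} (ii), $a+C\subset C+L$ for some $K$-compact set $C$, and such a
set has all four compactness properties. So $a\in K+L$.
\end{pf}

Condition (i) holds for every $m$ if $K$ is a finitely generated cone in any
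normed space. It also holds for the positive cone of the space $c_{00}$ with
the supremum norm, since there a finite dimensional subspace involves only
finitely many coordinates. To treat all sets $B$ at once we need the following
known fact (see \cite{Mir}, \cite{Kle59}), for which we include a proof.

\begin{lm}
\label{lm_poly}Let $X$ be finite dimensional and let $M\subset X$ be a closed
convex cone, not necessarily pointed. If $M+\R v$ is closed for every
$v\in M$, then $M$ is polyhedral.
\end{lm}

\begin{pf}
We use induction on $\dim X$, the case $X=\{0\}$ being trivial. If $M$
contains a line $\R w$, then its image in $X/\R w$ satisfies the hypothesis.
This image is then polyhedral, and so is its preimage $M$.

In general, fix $v\in M\cap S_{X}$. The closed cone $M_{v}=M+\R v$ contains a
line and satisfies the hypothesis, because for $k\in M$ and $t\in\R$,
\[
M_{v}+\R(k+tv)=M+\R v+\R k=M+\R(v+k).
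\]
So $M_{v}$ is polyhedral. Hence $M_{v}=N_{v}+\R v$ for a finitely generated
cone $N_{v}\subset M$ containing $v$. Describe $N_{v}$ by finitely many linear
inequalities $h_{j}\geq0$. The functionals $h_{j}$ which vanish at $v$ are
nonnegative on $M_{v}\supset M$, and the others are positive on an open
neighborhood $W_{v}$ of $v$. Therefore $M\cap W_{v}\subset N_{v}$. Finitely
many sets $W_{v}$ cover $M\cap S_{X}$, and $M$ is the sum of the corresponding
cones $N_{v}$.
\end{pf}

\begin{thm}
\label{thm_cones}The following assertions are equivalent:

(i) $X$ is finite dimensional and $K$ is polyhedral;

(ii) relation (\ref{incl}) implies $A\subset\conv B+K$ for all $A$, $B$ and
all $K$-compact sets $C$.

\noindent In (ii), $K$-compactness can be replaced by weak, sequential or
lexicographic $K$-compactness. Moreover, if $X$ is finite dimensional and $K$
is not polyhedral, then (ii) fails for a singleton $A$, a line $B$ and a two
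dimensional closed convex set $C$.
\end{thm}

\begin{pf}
If (i) holds, every cone $K+L$ is finitely generated, hence closed, and
Theorem \ref{thm_dim} gives all the versions of (ii). It remains to disprove
(ii), for $K$-compact sets, when (i) fails.

Suppose first that $X$ is infinite dimensional, and take a separable infinite
dimensional subspace $Y$. For $k\in K\setminus\{0\}$ we have $-k\notin K$, so
some functional in $K^{+}$ of norm one is positive at $k$. By the Lindel\"{o}f
property, there are countably many such functionals $f_{n}$ for which the open
sets $\{f_{n}>0\}$ cover $(K\cap Y)\setminus\{0\}$. Put
$f=\sum_{n}2^{-n}f_{n}$, with $f=0$ if $K\cap Y=\{0\}$. The subspace
$H=Y\cap\ker f$ is infinite dimensional and $H\cap K=\{0\}$. Let $L$ be the
kernel of a discontinuous linear functional on $H$, and let
$a\in H\setminus L$. Then $a\in\cl L$, while $a\notin K+L$ because
$(K+L)\cap H=L$. By (\ref{subspace}) and Theorem \ref{thm_main} (ii),
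assertion (ii) fails for $A=\{a\}$ and $B=L$.

Suppose now that $X$ is finite dimensional and $K$ is not polyhedral. By Lemma
\ref{lm_poly}, there are $v\in K$ and $a\in\cl(K+\R v)\setminus(K+\R v)$. The
vectors $a,v$ are linearly independent. The function $\delta(t)=d(a+tv,K)$ is
nonincreasing and its infimum is $0$. Choose $\tau_{n}>0$ with
$\delta(\tau_{n})\leq n^{-2}$ for $n\geq1$, and define
\[
g(s)=\tau_{1}s+\sum_{n\geq2}n\tau_{n}\max\{s-n+2,0\},\qquad
C=\{sa+tv\mid s\geq0,\ t\geq g(s)\}.
\]
The sum is locally finite, so $g$ is continuous and convex. Also $g(0)=0$, and
$g(s)\geq s\tau_{n}$ for $n-1\leq s\leq n$. Thus $C$ is closed, convex, two
dimensional and contains $0$.

Let $c=sa+tv\in C$. If $s=0$, then $c\in K$. If $s>0$, then
$d(c,K)=s\delta(t/s)$, whence
\[
d(c,K)\leq\frac{1}{n}\quad\text{if }n-1\leq s\leq n,\qquad\qquad
d(c,K)\leq n\delta(t/n)\quad\text{if }s\leq n.
\]
On the closed set $C\setminus(\varepsilon B_{X}+K)$, the first estimate bounds
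$s$, and then the second one bounds $t$. By Remark \ref{rmk_comp}, $C$ is
$K$-compact. Finally,
\[
a+C\subset[0,\infty)a+\R v=C+\R v,
\]
although $a\notin\R v+K$.
\end{pf}

\section{Some applications}

Our first application concerns the lower set order, in which $B\preceq A$
means $A\subset B+K$. By \cite[Corollary 2.9]{DF}, this relation is unaffected
by the addition of a weakly $K$-compact set when $B$ is open and convex. We can
now give the exact condition on $B$.

\begin{cor}
Let $B$ be $K$-convex. The equivalence
\[
B\preceq A\iff B+C\preceq A+C
\]
holds for all $A$ and all weakly $K$-compact sets $C$ if and only if
$B+K=\lex_{K}B$.
\end{cor}

\begin{pf}
The implication from left to right always holds. By the formula in Theorem
\ref{thm_main} (ii), the reverse one holds for all $A$ and $C$ exactly when
$\lex_{K}B\subset B+K$. The opposite inclusion is part of (\ref{between}).
\end{pf}

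Next we turn to embeddings. Let $\mathcal{L}$ be the family of all nonempty
sets $B$ with $B=\lex_{K}B$, endowed with the operation
\[
A\oplus B=\lex_{K}(A+B).
\]
We use the ordinary multiplication by positive scalars and put $0\cdot B=K$.
An element $C\in\mathcal{L}$ is cancellable if $A\oplus C=B\oplus C$ implies
$A=B$ for $A,B\in\mathcal{L}$.

\begin{pr}
The pair $(\mathcal{L},\oplus)$ is a commutative semigroup with neutral
element $K$. Its cancellable elements are exactly its lexicographically
$K$-compact elements, and they include $\lex_{K}C$ for every weakly
$K$-compact set $C$. They form a subsemigroup which embeds, as a convex cone,
into a real vector space.
\end{pr}

\begin{pf}
For $b\in B$ we have $(\lex_{K}A)+b=\lex_{K}(A+b)\subset\lex_{K}(A+B)$. Hence
$\lex_{K}((\lex_{K}A)+B)=\lex_{K}(A+B)$, and $\oplus$ is associative. By
(\ref{between}), $K\in\mathcal{L}$ and $A+K=A$ for all $A\in\mathcal{L}$.

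A lexicographically $K$-compact element is cancellable by Theorem
\ref{thm_main} (i). If $C$ has no $F$-least element, then $C\subset C+P_{F}$,
so (\ref{PQ}) gives $Q_{F}+C=P_{F}+C$. By Lemma \ref{lm_hull} (i), $P_{F}$ and
$Q_{F}$ are distinct elements of $\mathcal{L}$, so $C$ is not cancellable. The
same lemma shows that an $F$-least element of any set $C$ is $F$-least in
$\lex_{K}C$. Together with Lemma \ref{lm_min}, this proves the assertion about
weakly $K$-compact sets.

Sums and nonnegative multiples of cancellable elements are cancellable. By
\cite[Theorem 1]{Rad}, a commutative semigroup with cancellation, equipped
with a multiplication by nonnegative scalars, embeds as a convex cone into a
vector space provided that
\[
t(A\oplus B)=tA\oplus tB,\quad(s+t)A=sA\oplus tA,\quad s(tA)=(st)A,\quad1A=A.
\]
These identities follow from Lemma \ref{lm_hull} (ii) and the convexity of the
elements of $\mathcal{L}$.
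\end{pf}

\begin{rmk}
This embedding can distinguish between sets with the same closure, which is not
possible when each set is replaced by $\cl\conv(A+K)$, as in \cite{DS}. For
instance, in the Euclidean plane with $K=\{0\}$, take
$([-1,1]\times\{0\})+\cl B_{X}$ and delete its two closed horizontal sides,
except for their midpoints. The remaining set is convex, so it belongs to
$\mathcal{L}$ by Theorem \ref{thm_dim}. Every nonzero linear functional has a
unique minimum point on it. Hence it is cancellable, and so is its closure.
For $K=\{0\}$ in finite dimensions, compare \cite{GKKU} and \cite{GU}.
\end{rmk}

Our last application is to vector optimization. Given a convex domination set
$D\subset X$, a point $c\in C$ is $D$-efficient if $c\notin C+D$. For
$D=P\setminus\{0\}$, where $P$ is a pointed convex cone, not necessarily
closed, this is Pareto minimality with respect to $P$. Sterna-Karwat \cite{SK}
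proved that all nonempty compact sets have such minimal points if, for every
closed subspace $L$, the cone $P\cap L$ is a subspace whenever its closure is.
She also proved that this condition is necessary in metrizable spaces. For
pointed $P$ in a normed space, the condition says that $P\setminus\{0\}$
contains no $\{0\}$-neutral set. Here is the corresponding criterion for
cone-compact sets.

\begin{pr}
\label{pr_eff}For a nonempty convex set $D\subset X$, the following assertions
are equivalent:

(i) every nonempty weakly $K$-compact set has a $D$-efficient point;

(ii) every nonempty countable $K$-compact set has a $D$-efficient point;

(iii) $D$ contains no $K$-neutral set.
\end{pr}

\begin{pf}
A set $C$ has no $D$-efficient point exactly when $C\subset C+D$. Clearly (i)
implies (ii), and (ii) implies (iii) by Lemma \ref{lm_series}. If (iii) holds,
then $0\notin\lex_{K}D$ by Lemma \ref{lm_alt}, and Theorem \ref{thm_main} (i)
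rules out $C\subset C+D$ for weakly $K$-compact $C$.
\end{pf}

\begin{cor}
Let $X$ be finite dimensional. The cone $K$ is polyhedral if and only if every
nonempty $K$-compact set has a Pareto minimal point with respect to every
pointed convex cone $P\supset K$.
\end{cor}

\begin{pf}
Let $K$ be polyhedral. We may suppose that $P\neq\{0\}$. The set
$D=P\setminus\{0\}$ is convex and $D+K=D$, so $0\notin D=\lex_{K}D$ by Theorem
\ref{thm_dim}. Lemma \ref{lm_alt} and Proposition \ref{pr_eff} provide the
minimal point.

If $K$ is not polyhedral, Theorem \ref{thm_cones} gives, after a translation,
a line $B$ and a $K$-compact set $C$ such that $C\subset C+B+K$ and
$0\notin B+K$. The set
\[
D=(K\setminus\{0\})\cup(0,\infty)(B+K)
\]
does not contain $0$ and is stable under addition and under multiplication by
positive scalars. So $P=D\cup\{0\}$ is a pointed convex cone containing $K$.
Since $C\subset C+D$, the set $C$ has no Pareto minimal point with respect to
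$P$.
\end{pf}

\end{document}
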